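# Generic Identifiability of Gaussian Polynomial Chaos Causal Models with Feedback, Confounding and a Few Unmeasured Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear causal model whose weights are polynomials in $d$ operating parameters is known to be identifiable if the parameters are measured, the graph is acyclic, and the disturbances are independent and non-Gaussian. Process plants rarely meet these conditions. We show that all of them can be removed together. We allow feedback and arbitrarily correlated Gaussian disturbances. We require generic polynomial coefficients and out-degrees smaller than the number of basis polynomials. With measured parameters, conditional covariances identify the true graph as the unique minimal graph of a polynomial model. They also identify the weight functions up to an explicit and unavoidable ambiguity. Our main result is that the parameters need not be measured. If their unknown density has full support and the graph has more than $6d$ edges with distinct heads and distinct tails, then the law of the process variables alone gives the same conclusions, up to an affine change of parameters. Uniqueness here is among models with no more parameters and no higher degree. Under a larger, degree-dependent size condition, the support may be arbitrary and the parameter distribution is identified as well.

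## 1 Introduction

Causal effects in a plant change with fouling, catalyst activity and feed quality. Cao (2026) models this by writing each weight of a linear structural equation model (SEM) as a polynomial chaos expansion (PCE) in an operating parameter $\xi$. Identifiability is obtained by fixing $\xi$ and applying the linear non-Gaussian theorem of Shimizu et al. (2006).

That argument makes no use of the variation in the weights, and it needs strong assumptions. Controllers and recycle streams create cycles. Shared disturbances confound the variables. Above all, quantities such as catalyst activity are seldom measured, so one cannot condition on them. We ask whether the functional causal model can still be recovered when all these difficulties occur together.

Methods with constant weights handle feedback and confounding through interventions (Hyttinen et al., 2012), noise shifts across labeled environments (Rothenhäusler et al., 2015), or non-Gaussianity, which yields an equivalence class (Dai et al., 2026).

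Methods with a measured covariate are closest to ours; Ni (2026) reviews them. Zhou et al. (2022) study the Gaussian model $X=B(\xi)X+\epsilon$. They prove identifiability results for two variables, for acyclic graphs with restricted confounding, and for unconfounded graphs with disjoint cycles. They leave open the multivariate case with both cycles and confounding. We resolve that case for generic polynomial weights under an out-degree bound. Their weights need not be polynomial, so their results are not special cases of ours.

Methods with hidden heterogeneity use other structure. Huang et al. (2019) assume an acyclic graph with autoregressive weights. Mazaheri et al. (2026) recover a Markov equivalence class when there are few latent classes. The latent-covariate result of Zhou et al. (2022) assumes an injectivity condition given the graph. Uniqueness for continuous Gaussian mixtures has been studied under regularity conditions (Bruni and Koch, 1985), but it fails in general, as Section 4 shows.

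Our contributions, for generic coefficients and under the out-degree bound, are the following.

1. **Feedback with confounding.** For measured parameters, we determine all polynomial models with the same conditional covariance. The graph is then found by linear algebra.
2. **Unmeasured parameters.** For full-support parameters and Gaussian-tailed noise, the law of $X$ suffices among models of no greater dimension and degree. The required graph size is linear in $d$ and independent of the degree.
3. **The operating distribution.** For Gaussian noise and larger graphs, we allow any support and also recover the law of the parameters, up to an affine map.

Section 2 sets up the model and Section 3 states the results. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Problem Formulation

The process variables $X\in\mathbb R^n$ satisfy

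$$X=B(\xi)X+\epsilon,\qquad \xi\in\mathbb R^d, \tag{1}$$

where $B=(b_{ij})$ has zero diagonal. The graph $\mathcal G$ has an edge $j\to i$ when $b_{ij}\not\equiv0$, and $\mathrm{PA}_i$ is the set of parents of $i$. Cycles are allowed.

The noise has a positive definite scale matrix $\Omega$, which for Gaussian noise is its covariance. No entry of $\Omega$ is required to vanish, so every pair of variables may be confounded. Put

$$W=I-B,\qquad \Delta=\det W,\qquad K=W^\top\Omega^{-1}W,\qquad \Sigma=K^{-1}.$$

Let $\mathcal W$ be the real linear span of the rows of $W$. Primes denote the objects of a competing model.

### 2.2 Polynomial Chaos Representation

Each weight is a PCE of total degree at most $N\ge1$. All chaos bases of this degree span the same space, so the model class does not depend on the law of $\xi$. Let $\theta$ collect the coefficients of all edges, and set

$$P=\binom{N+d}{d},\qquad D=\binom{2N+d}{d}.$$

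Even with feedback, $K(\xi)=\sum_{|\alpha|\le2N}\xi^\alpha K_\alpha$ is a polynomial with $D$ matrix coefficients. Write $K_\infty$ for its homogeneous part of degree $2N$.

The **matching number** $m(\mathcal G)$ is the largest number of edges with distinct heads and distinct tails. For example, a directed path through all nodes gives $m(\mathcal G)\ge n-1$.

### 2.3 Equivalent Models

**Definition 1.** A model is a *recombination* of another if $W'=MW$ and $\Omega'=M\Omega M^\top$ for a constant invertible matrix $M$. As in every model, $W'$ must have unit diagonal. A node $k$ is a *nested parent* of $i$ if $\{k\}\cup\mathrm{PA}_k\subseteq\mathrm{PA}_i$.

A recombination with noise $M\epsilon$ produces exactly the same $X$, so no observations can exclude it. We show that it is the only ambiguity, apart from the choice of coordinates for an unmeasured $\xi$.

## 3 Theoretical Analysis

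### 3.1 Assumptions and Preliminaries

**Assumption 1** (Data-generating process). *The weights are polynomials, $\Delta\not\equiv0$, and $\xi$ has a density with finite moments of all orders.*

Every model below, true or competing, satisfies Assumption 1.

**Assumption 2** (Noise). *We use one of two conditions.*

- *(a) $\operatorname{Cov}(\epsilon\mid\xi)=\Omega$.*
- *(b) The noise is independent of $\xi$ and has a continuous density $f$ with $\log f(e)\sim-\tfrac12e^\top\Omega^{-1}e$ as $|e|\to\infty$.*

*Gaussian noise* means $\epsilon\sim\mathcal N(0,\Omega)$ independent of $\xi$. It satisfies both conditions. Condition (b) also covers a Gaussian plus an independent bounded vector, which may be skewed or multimodal.

**Assumption 3** (No pole–zero cancellation). *No nonconstant factor of $\Delta$ divides every entry of $\Delta^2\Sigma=\operatorname{adj}(W)\,\Omega\operatorname{adj}(W)^\top$.*

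This is automatic for acyclic graphs, where $\Delta=1$.

**Assumption 4** (Distinct mechanisms). *For each $j$, the constant $1$ and the weights of the edges leaving $j$ are linearly independent polynomials.*

**Assumption 5** (Rank). *We use one of two conditions.*

- *(a) For all $\xi\ne\tilde\xi$ and $a\ne0$ in $\mathbb C^d$, the difference $K(\xi)-K(\tilde\xi)$, the directional derivative $\partial_aK(\xi)$ and the matrix $K_\infty(a)$ have rank greater than $4d$.*
- *(b) For all nonzero $\lambda\in\mathbb C^D$, the matrix $\sum_\alpha\lambda_\alpha K_\alpha$ has rank greater than $2D$.*

Theorem 4 gives conditions on the graph under which Assumptions 3–5 hold generically.

### 3.2 Identifiability with Measured Parameters

Under Assumption 2(a), $\operatorname{Cov}(X\mid\xi)=\Sigma(\xi)$. Hence the law of $(X,\xi)$ determines the polynomial $K$. For a row vector $w(\xi)$, the conditional variance of $w(\xi)X$ is $w\Sigma w^\top$.

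**Theorem 1** (Feedback and confounding). *Let Assumption 3 hold.*

1. *A polynomial row $w$ has constant $w\Sigma w^\top$ if and only if $w\in\mathcal W$.*
2. *A competing model of any degree has $K'=K$ if and only if it is a recombination.*
3. *Let Assumption 4 hold as well. Then, for $j\neq i$,*
$$j\to i\iff\text{no }w\in\mathcal W\text{ has }w_i\equiv1\text{ and }w_j\equiv0. \tag{2}$$
*Every recombination has $\mathcal G'\supseteq\mathcal G$, and the following are equivalent:*
   - *$\mathcal G'=\mathcal G$;*
   - *the recombination satisfies Assumption 4;*
   - *$M$ has unit diagonal, and $M_{ik}=0$ for $k\ne i$ unless $k$ is a nested parent of $i$.*

   *Every $M$ of this last form gives a recombination.*

Thus $j$ is a parent of $i$ exactly when every polynomial-weight prediction of $X_i$ from the other variables that has constant residual variance uses $X_j$. This is a relative of regression invariance (Ghassami et al., 2017) that remains valid with feedback and confounding. Appendix A.5 computes $\mathcal W$ from $K$.

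### 3.3 Identifiability with Unmeasured Parameters

Now only $X$ is observed. The parameter becomes a hidden cause acting on every edge.

**Theorem 2** (Unmeasured parameters). *Let the true model satisfy Assumptions 2(b), 3 and 5(a), and let $\xi$ have support $\mathbb R^d$. Consider a competing model that satisfies Assumption 2(b), has $d'\le d$ parameters and degree at most $N$, and gives the same law of $X$. Then $d'=d$, and there are an invertible affine map $\varphi$ and a constant invertible matrix $M$ with*

$$W'(\xi')=M\,W(\varphi(\xi')),\qquad\Omega'=M\Omega M^\top. \tag{3}$$

*If both noises are Gaussian and both parameter densities are real analytic on $\mathbb R^d$, then $\varphi(\xi')$ also has the law of $\xi$.*

The competitor need not be generic, and its graph and parameter support are unrestricted. The proof uses the tails of $X$. The next theorem uses a different argument and covers bounded operating ranges.

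**Theorem 3** (Arbitrary operating range). *Let the true model have Gaussian noise and satisfy Assumptions 3 and 5(b). Consider a competing model with Gaussian noise, $d'\le d$ parameters and degree at most $N$ that gives the same law of $X$. Then $d'=d$, equation (3) holds, and $\varphi(\xi')$ has the law of $\xi$.*

**Corollary 1.** *In the setting of Theorem 2 or 3, let the true model satisfy Assumption 4. Then $\mathcal G\subseteq\mathcal G'$, with equality if the competitor also satisfies Assumption 4.*

*Suppose that equality holds and that $\Omega_{ik}=\Omega'_{ik}=0$ whenever $k$ is a nested parent of $i$. Then $B'=B\circ\varphi$ and $\Omega'=\Omega$. In the setting of Theorem 3, or of the last sentence of Theorem 2, the two models then have the same joint law of weights and noise. They therefore agree on all interventional and counterfactual distributions of $X$.*

If the graph has no nested parents, the condition on $\Omega$ is empty.

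### 3.4 Genericity

**Theorem 4** (Generic validity). *Fix any directed graph $\mathcal G$, any positive definite $\Omega$, and $d,N\ge1$. Outside a proper algebraic set of coefficients $\theta$:*

1. *$\Delta\not\equiv0$ and Assumption 3 holds;*
2. *Assumption 4 holds if every out-degree is less than $P$;*
3. *Assumption 5(a) holds if $m(\mathcal G)>6d$;*
4. *Assumption 5(b) holds if $m(\mathcal G)\ge3D$.*

The exceptional set has Lebesgue measure zero and does not depend on the law of $\xi$.

## 4 Validation on Exact Examples

### 4.1 A Fully Confounded Loop

Take the cycle $1\to2\to3\to1$ with weights $\xi$, $\xi-2$ and $\xi+2$, where the scalar $\xi$ is measured. Then $\Delta=1+4\xi-\xi^3$ has three simple real roots. At each root $\operatorname{adj}W$ is real and nonzero, so Assumption 3 holds for every $\Omega$.

Assumption 4 holds and there are no nested parents. Theorem 1 therefore identifies the loop, its three weight functions and $\Omega$ among all polynomial models satisfying Assumption 4.

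### 4.2 Cancellation Can Reverse a Loop

Let $C$ be the permutation matrix of a cycle on $n\ge3$ nodes. Take $B=\xi C$ and $\Omega=I$. Since $W^\top W=WW^\top$, the reversed cycle $B'=\xi C^\top$ has the same $K$. Both models satisfy Assumption 4, so Assumption 3 cannot be dropped.

### 4.3 Small Graphs Can Hide the Operating Distribution

Take the four edges from $\{1,2\}$ to $\{3,4\}$, standard Gaussian noise, and generic affine weights in a standard Gaussian $\xi\in\mathbb R^4$. The weights form a nondegenerate Gaussian vector.

Given $(X_1,X_2)$, the pair $(X_3,X_4)$ is Gaussian. Its law involves $\operatorname{Cov}(b_{31},b_{42})$ and $\operatorname{Cov}(b_{32},b_{41})$ only through their sum. A small transfer from one to the other changes the covariance of the weights and preserves the law of $X$. Recombinations with this graph only add constants to the weights. Some size condition is therefore needed to recover the operating distribution, even for generic coefficients.

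## 5 Conclusion

For generic polynomial weights under an out-degree bound, parametric variation identifies the minimal causal graph despite feedback, confounding and Gaussian noise. On graphs with a sufficiently large matching number, it does so without measurements of the parameters, among models of no greater dimension and degree.

These are population results for exactly polynomial weights. We prove no sample complexity bound and no stability under truncation error, and we do not claim that the thresholds are optimal. It remains open whether a threshold linear in $d$ suffices for bounded operating ranges.

## A Appendix

### A.1 Proof of Identifiability with Measured Parameters (Theorem 1)

It is classical that a real polynomial vector of constant length is constant. Feedback introduces rational vectors, whose poles must first be excluded. Hanselka and Sinn (2019) study related factorizations in one variable.

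**Lemma 1.** *Let Assumption 3 hold, let $w$ be a polynomial row, and put $u=wW^{-1}$. If $w\Sigma w^\top$ or $\Delta w\Sigma$ is polynomial, then $u$ is polynomial.*

*Proof.* Suppose an irreducible $q\in\mathbb R[\xi]$ occurs in the denominators of $u$, with highest power $k\ge1$. Then $q$ divides $\Delta$. Reduce modulo $q$, working in the fraction field of $\mathbb R[\xi]/(q)$. The row $\tilde u=q^ku$ has a well-defined nonzero reduction.

By Assumption 3, $\operatorname{adj}(W)\Omega\operatorname{adj}(W)^\top\ne0$ in this field. Hence $W$ has rank $n-1$ there. Moreover $\operatorname{adj}W=rv$, where $r$ is a nonzero column, the row $v$ spans the left kernel of $W$, and $v\Omega v^\top\ne0$.

Since $\tilde uW=q^kw$ reduces to zero, $\tilde u$ reduces to $cv$ with $c\ne0$. Therefore, modulo $q$,

$$q^{2k}w\Sigma w^\top=\tilde u\Omega\tilde u^\top\equiv c^2\,v\Omega v^\top\neq0,$$

$$q^k\Delta w\Sigma=\tilde u\Omega\operatorname{adj}(W)^\top\equiv c\,(v\Omega v^\top)r^\top\ne0.$$

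So neither $w\Sigma w^\top$ nor $\Delta w\Sigma$ is polynomial. ∎

**Step 1: Constant variance.** If $w\Sigma w^\top=u\Omega u^\top$ is constant, then $u$ is polynomial by Lemma 1. It is also bounded on $\mathbb R^d$, so it is constant and $w\in\mathcal W$. The converse is immediate.

**Step 2: Recombination.** If $K'=K$, then $W'\Sigma W'^\top=\Omega'$. Step 1, applied to each row, gives $W'=MW$. It follows that $\Omega'=M\Omega M^\top$, so $M$ is invertible. The converse follows by substitution.

**Step 3: The graph.** Write $w=\sum_kc_kW_k$, where $W_k$ is row $k$. By Assumption 4, the nonzero entries in each column of $W$ are linearly independent. This has two consequences:

- The support of $w$ is the union of the sets $\{k\}\cup\mathrm{PA}_k$ over all $k$ with $c_k\ne0$.
- We have $w_i\equiv1$ exactly when $c_i=1$ and $c_k=0$ for every child $k$ of $i$.

Thus $w_i\equiv1$ forces $w_j\not\equiv0$ for all $j\in\mathrm{PA}_i$. Taking $w=W_i$ gives the other direction of (2). Applying this to the rows of $W'$ gives $\mathcal G'\supseteq\mathcal G$.

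An invertible $M$ preserves the span of the entries in each column. Hence $W'$ satisfies Assumption 4 exactly when its out-degrees equal those of $\mathcal G$, that is, when $\mathcal G'=\mathcal G$.

Suppose $\mathcal G'=\mathcal G$ and $M_{ik}\ne0$ with $k\ne i$. The two consequences show that $\{k\}\cup\mathrm{PA}_k$ lies in $\{i\}\cup\mathrm{PA}_i$ and omits $i$. So $k$ is a nested parent of $i$. They also give $M_{ii}=1$.

Conversely, a matrix of the stated form preserves the unit diagonal and creates no edge. It is unit triangular when the nodes are sorted by in-degree, so it is invertible. ∎

### A.2 Proof of Identifiability with Unmeasured Parameters (Theorem 2)

We use the following standard facts about semialgebraic sets (Bochnak et al., 1998; van den Dries, 1998). Images and closures are semialgebraic and have no larger dimension. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is smooth on a dense open subset.

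**Step 1: The tails determine an envelope.** The density of $X$ is

$$p(x)=\mathbb E\big[\,|\Delta(\xi)|\,f(W(\xi)x)\,\big].$$

It is continuous, because $f$ is bounded and continuous and $\mathbb E|\Delta|<\infty$. We claim that for $x\ne0$,

$$\lim_{s\to\infty}-\frac{2}{s^2}\log p(sx)=h(x):=\inf_{\xi\in S}x^\top K(\xi)x, \tag{4}$$

where $S$ is the support of the parameter law.

Fix $0<\eta<1$. The bound $f(e)\le C_\eta\exp(-(1-\eta)e^\top\Omega^{-1}e/2)$ gives $p(sx)\le C\exp(-(1-\eta)s^2h(x)/2)$.

For the other direction, choose a compact set of positive probability on which $\Delta\ne0$ and $x^\top Kx<h(x)+\eta$. On this set $|Wx|$ is bounded below. Hence $p(sx)\ge c\exp(-(1+\eta)s^2(h(x)+\eta)/2)$ for large $s$. Letting $\eta\to0$ proves (4).

The same argument applies to the competitor, so the two models have the same $h$.

**Step 2: Contact sets of the true model.** Let $T\subset\mathbb R^n$ be the union of the kernels of the matrices in Assumption 5(a), taken over real $\xi,\tilde\xi,a$. Each of the three families has at most $2d$ parameters, so

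$$\dim T\le2d+(n-4d-1)<n.$$

For real $a$, the matrix $K_\infty(a)$ is positive semidefinite. So for $x\notin T$ we have $x^\top K_\infty(a)x>0$ whenever $a\ne0$. The polynomial $x^\top K(\cdot)x$ then tends to infinity and attains its minimum over $S=\mathbb R^d$.

Select a minimizer $\xi(x)$ semialgebraically. Choose an open ball $U$, disjoint from $T$, on which $\xi(\cdot)$ is smooth and has constant rank. Then $h$ is smooth on $U$.

If $\tilde\xi$ is any minimizer at $x\in U$, the function $y\mapsto y^\top K(\tilde\xi)y-h(y)$ is nonnegative and vanishes at $x$. Hence

$$g(x):=\tfrac12\nabla h(x)=K(\tilde\xi)x. \tag{5}$$

Since $x\notin T$, it follows that the minimizer is unique.

The fiber of $\xi(\cdot)$ over a value $\xi$ lies in the set

$$\{y\in U:\ y^\top\partial_aK(\xi)y=0\text{ for all }a\in\mathbb R^d\}.$$

This set is a manifold of dimension $n-d$, because its $d$ defining equations have independent gradients off $T$. So $\xi(\cdot)$ has rank $d$, and each fiber is open in the corresponding manifold.

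*Every nonempty open piece of a fiber spans $\mathbb R^n$.* Otherwise some $c\ne0$ is normal to the piece at all its points $y$. Then $c=\partial_aK(\xi)y$ for some $a\ne0$ depending on $y$. The set of all such $y$ has dimension at most $d+(n-4d-1)<n-d$, a contradiction.

**Step 3: Contact sets of the competitor.** The competitor's infimum need not be attained, so we compactify. Let $\mathcal H$ be the closure, in the Grassmannian of $n$-planes in $\mathbb R^{2n}$, of the graphs

$$\{(y,K'(\xi')y):y\in\mathbb R^n\},\qquad\xi'\in\mathbb R^{d'}.$$

The set $\mathcal H$ is compact and semialgebraic, of dimension at most $d$. Since each $K'(\xi')$ is symmetric, every $L\in\mathcal H$ satisfies

$$(x,u),(y,v)\in L\ \Longrightarrow\ y^\top u=x^\top v. \tag{6}$$

For each $x\in U$, some $L\in\mathcal H$ contains $(x,g(x))$. To see this, choose matrices $K'_k=K'(\xi'_k)$, with $\xi'_k$ in the competitor's support, such that $x^\top K'_kx\to h(x)$. Let $y_k$ minimize

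$$y^\top K'_ky-h(y)+|y-x|^2$$

over a small closed ball in $U$ centered at $x$. Since $y^\top K'_ky\ge h(y)$, comparison with $y=x$ gives $y_k\to x$. For large $k$ the minimizer is interior, and so

$$K'_ky_k=g(y_k)-(y_k-x)\longrightarrow g(x).$$

Any limit point $L$ of the graphs of $K'_k$ therefore contains $(x,g(x))$.

Select such an $L(x)$ semialgebraically. Shrink $U$ so that $L(\cdot)$ is smooth and has constant rank, which is at most $d$. Let $F$ be a connected component of one of its fibers. It is a manifold of dimension at least $n-d$. By (5) and (6),

$$y^\top\big[K(\xi(x))-K(\xi(y))\big]x=0\qquad\text{for all }x,y\in F. \tag{7}$$

**Step 4: The contact sets coincide.** Suppose $\xi(\cdot)$ is not constant on $F$. Then it has constant rank between $1$ and $d$ on some open part of $F$. Two distinct level sets there, at values $\xi$ and $\tilde\xi$, each have dimension at least $n-2d$. Their linear spans have codimension at most $2d$.

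By (7), the matrix $K(\xi)-K(\tilde\xi)$ maps the first span into the orthogonal complement of the second. Its rank is therefore at most $4d$, contrary to Assumption 5(a).

So $F$ lies in one fiber of $\xi(\cdot)$, and by dimension it is open in that fiber. By Step 2 it spans $\mathbb R^n$. Hence $L(x)$ is the graph of $K(\xi(x))$. Graphs of matrices form a coordinate chart of the Grassmannian, so $K(\xi(x))$ is a limit of values of $K'$. This holds for every $x\in U$, and $\xi(U)$ is open.

**Step 5: Reparametrization.** By Assumption 5(a), $K_\infty$ has no nonzero complex zero, so $K$ is a finite map on $\mathbb C^d$. The same assumption makes it injective with injective differential. A finite injective immersion is an isomorphism onto a closed subvariety (Harris, 1992, Lecture 14). Call this subvariety $Y$. It has dimension $d$.

The Zariski closure of $K'(\mathbb C^{d'})$ is irreducible and has dimension at most $d'\le d$. By Step 4 it contains $Y$. It therefore equals $Y$, and $d'=d$.

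Thus $\varphi=K^{-1}\circ K'$ is a dominant polynomial map. It commutes with complex conjugation, so it is real. Let $e\geq1$ be its degree and $\varphi_e$ its top homogeneous part. The degree-$2Ne$ part of $K'=K\circ\varphi$ is $K_\infty\circ\varphi_e\not\equiv0$. Since $\deg K'\le2N$, we get $e=1$. A dominant affine self-map is invertible. Theorem 1, applied to $W'\circ\varphi^{-1}$, gives (3).

**Step 6: Analytic densities.** Let $\rho$ and $\rho'$ be the densities of $\xi$ and $\varphi(\xi')$. For Gaussian noise, equality of the densities of $X$ at $sx$ says

$$\int|\Delta(\xi)|\,e^{-s^2x^\top K(\xi)x/2}\,(\rho-\rho')(\xi)\,d\xi=0.$$

Suppose $\rho-\rho'$ is nonzero at $\xi(x)$ for some $x\in U$. Then it has a fixed sign on a neighborhood of that point. Outside the neighborhood, $x^\top Kx\ge h(x)+\eta$ for some $\eta>0$, because the minimizer is unique and the polynomial tends to infinity.

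The outside contributes $O(e^{-s^2(h(x)+\eta)/2})$. The neighborhood contributes at least $c\,e^{-s^2(h(x)+\eta/2)/2}$ in absolute value. This is a contradiction for large $s$. So $\rho=\rho'$ on the open set $\xi(U)$, and everywhere by analyticity. ∎

### A.3 Proof for an Arbitrary Operating Range (Theorem 3 and Corollary 1)

Recovering a span of matrices from fourth-order information is familiar for finite Gaussian mixtures (Ge et al., 2015). The singular-locus argument in Step 2 is standard for forms of high strength (Ananyan and Hochster, 2020).

**Step 1: A quartic identity.** Let $\pi$ be the law of the matrix $K(\xi)$, and define $\nu(dA)=(2\pi)^{-n/2}\sqrt{\det A}\,\pi(dA)$, with the usual Gaussian normalizing constant. This is a finite measure with all moments finite, and

$$p(x)=\int e^{-x^\top Ax/2}\,\nu(dA).$$

Let $\mathcal L$ be the span of its support. Since $\xi$ has a density, $\mathcal L=\operatorname{span}\{K_\alpha\}$, which has dimension $D$ by Assumption 5(b). The competitor's space $\mathcal L'$ has dimension $D'\le D$.

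Compare the fourth-order terms of $p$ and $p'$ at the origin. Choose bases $(A_a)$ of $\mathcal L$ and $(A'_b)$ of $\mathcal L'$ whose coordinate functions are orthonormal in $L^2(\nu)$ and $L^2(\nu')$. We obtain the polynomial identity

$$\sum_{a=1}^D(z^\top A_az)^2=\sum_{b=1}^{D'}(z^\top A'_bz)^2,\qquad z\in\mathbb C^n. \tag{8}$$

**Step 2: The inclusion $\mathcal L'\subseteq\mathcal L$.** Let $V$ and $V'$ be the common complex zero sets of the quadrics on the two sides of (8). Let $T$ be the algebraic set on which $A_1z,\dots,A_Dz$ are linearly dependent. Assumption 5(b) gives

$$\dim T\le(D-1)+(n-2D-1)=n-D-2.$$

Every irreducible component of $V$ or $V'$ has dimension at least $n-D$, so none lies in $T$.

Off $T$, the quadrics defining $V$ have independent gradients. They therefore form a complete intersection whose Jacobian drops rank in codimension at least two. By Serre's criterion, the quotient ring is then a product of normal domains (Eisenbud, 1995, Theorem 18.15). It is graded with degree-zero part $\mathbb C$, so it is a domain. Thus these quadrics generate a prime ideal, and $V$ is irreducible of dimension $n-D$.

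Differentiating (8) at $z\in V'$ gives $\sum_a(z^\top A_az)A_az=0$. Hence $V'\subseteq V\cup T$. Each component of $V'$ therefore lies in $V$, and equals $V$ by dimension. So every quadric $z^\top A'_bz$ belongs to the prime ideal. Comparing degrees gives $A'_b\in\mathcal L$.

**Step 3: The mixing laws agree.** Both $\nu$ and $\nu'$ now live on $\mathcal L$. At a real point outside $T$, the map $x\mapsto(x^\top A_ax)_a$ is a submersion. The equality $p=p'$ thus says that the Laplace transforms of $\nu$ and $\nu'$ are finite and equal on a nonempty open set. Therefore $\nu=\nu'$, and $K(\xi)$ and $K'(\xi')$ have the same law.

**Step 4: Reparametrization.** Since $\xi'$ has a density, the polynomial $K'$ takes all its values in $\mathcal L$. Write $K'=\sum_\alpha\varphi_\alpha K_\alpha$, where each $\varphi_\alpha$ is a polynomial of degree at most $2N$. Put $\varphi=(\varphi_{e_1},\dots,\varphi_{e_d})$, where the $e_k$ are the unit multi-indices.

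By Step 3, $(\varphi_\alpha(\xi'))_\alpha$ has the law of $(\xi^\alpha)_\alpha$. So $\varphi(\xi')$ has the law of $\xi$. Also $\varphi_\alpha=\varphi^\alpha$ almost surely, and hence identically. Taking $\alpha=2Ne_k$ shows that $\varphi$ is affine. It is onto because $\xi$ has a density, so $d'=d$ and $\varphi$ is invertible. Finally $K'=K\circ\varphi$, and Theorem 1 gives (3). ∎

**Proof of Corollary 1.** The claims about the graph follow from Theorem 1, part 3. Suppose the graphs are equal, and let $R$ be the set of nested parents of $i$.

A nested parent of a node in $R$ is again in $R$. So the rows of $M$ indexed by $R$ are supported on $R$, and they span $\mathbb R^R$. The condition $\Omega'_{iR}=0$ therefore gives

$$\Omega_{iR}+M_{iR}\,\Omega_{RR}=0.$$

Since $\Omega_{iR}=0$ and $\Omega_{RR}$ is invertible, $M_{iR}=0$. Hence $M=I$. The last claim follows because the Gaussian noise is independent of the parameter and $\varphi(\xi')$ has the law of $\xi$. ∎

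### A.4 Proof of Genericity (Theorem 4)

Let $q$ be the number of coefficients. We show that the exceptional $\theta$ lie in a proper algebraic subset of $\mathbb C^q$.

**Step 1: Assumption 3.** First treat the edge weights $b=(b_e)$ as independent indeterminates, and put

$$H=\operatorname{tr}\big(\operatorname{adj}(W)\,\Omega\operatorname{adj}(W)^\top\big).$$

We claim that $\Delta$ and $H$ are coprime. Let $\Delta=FG$ with $F$ irreducible over $\mathbb R$, and let $b_e$ occur in $F$. Since $\Delta$ has degree at most one in each weight, $F=F_1b_e+F_0$, and $F_0,F_1,G$ do not involve $b_e$.

Give the other weights real values with $F_1G\ne0$, and set $b_e=-F_0/F_1$. At this point $F=0$, while $\partial\Delta/\partial b_e=F_1G\ne0$. This derivative is a cofactor up to sign, so $H>0$. Hence $F$ does not divide $H$, which proves the claim.

Coprimality persists over $\mathbb C$, so the set $\{\Delta=H=0\}$ has codimension at least two. The evaluation map $(\theta,\xi)\mapsto b$ becomes a coordinate projection once the constant coefficients are replaced by $b$ itself. The preimage of this set thus also has codimension at least two.

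For generic $\theta$, its fiber in $\mathbb C^d$ has dimension at most $d-2$, and is empty if $d=1$. So $\Delta$ and $H$ have no common factor as polynomials in $\xi$, which implies Assumption 3. Also $\Delta\not\equiv0$ generically, since $\Delta=1$ at $\theta=0$.

**Step 2: Assumption 4.** In a space of dimension $P$, the constant $1$ and at most $P-1$ generic polynomials are linearly independent.

**Step 3: A rank bound.** Write $m=m(\mathcal G)$ and let $1\le s\le m$. Let $\lambda$ be a nonzero complex linear functional on polynomials of degree at most $2N$, applied entrywise to matrices. We claim that

$$Z_\lambda=\{\theta\in\mathbb C^q:\operatorname{rank}\lambda(K)\le m-s\}\quad\text{has codimension at least }s. \tag{9}$$

Squares of polynomials of degree at most $N$ span the domain of $\lambda$. So some such polynomial $b$ has $\lambda(b^2)\ne0$.

Let $j_k\to i_k$, for $k=1,\dots,m$, be edges with distinct heads and distinct tails. Give edge $k$ the weight $c(k)\,b$, where $c$ is a univariate polynomial of degree less than $s$. Give all other edges weight zero. As $c$ varies, these choices form an $s$-dimensional subspace $\Lambda\subset\mathbb C^q$.

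At a point of $\Lambda$, the matrix $\lambda(B^\top\Omega^{-1}B)$ has $(j_k,j_l)$ entry

$$\lambda(b^2)\,c(k)\,c(l)\,(\Omega^{-1})_{i_ki_l}.$$

A nonzero $c$ has at most $s-1$ roots, and principal submatrices of $\Omega^{-1}$ are invertible. So this matrix has rank at least $m-s+1$ at every nonzero point of $\Lambda$.

If $\dim Z_\lambda\ge q-s+1$, its closure in $\mathbb P^q$ meets the $(s-1)$-dimensional space $\mathbb P(\Lambda)$ at infinity. Then there are $\theta_r\in Z_\lambda$ and scalars $t_r$ with $|t_r|\to\infty$ such that $\theta_r/t_r$ tends to a nonzero point of $\Lambda$. Along this sequence, $\lambda(K)/t_r^2$ tends to $\lambda(B^\top\Omega^{-1}B)$ at that point. The limit has rank at most $m-s$, a contradiction. This proves (9).

**Step 4: Assumption 5.** Let $\lambda$ range over an algebraic family of dimension less than $s$. By (9), the union of the sets $Z_\lambda$ has dimension less than $q$. So for generic $\theta$, we have $\operatorname{rank}\lambda(K)\ge m-s+1$ throughout the family.

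The three families in Assumption 5(a) have dimension at most $2d$. Taking $s=2d+1$ gives rank at least $m-2d$, which exceeds $4d$ when $m>6d$.

The family in Assumption 5(b) is $\mathbb P^{D-1}$. Taking $s=D$ gives rank at least $m-D+1$, which exceeds $2D$ when $m\ge3D$. ∎

### A.5 Algorithm 1: Recovering the Graph from $K$

**Input:** The exact polynomial $K$ of a model satisfying Assumptions 3 and 4, and its degree bound $N$.

1. Compute $\Sigma=K^{-1}$. Obtain $\Delta$, up to a constant factor, as a polynomial square root of $\det K$.
2. Compute the linear space $\mathcal S$ of rows $w$ of degree at most $N$ for which $\Delta w\Sigma$ is polynomial.
3. Let $2k$ be the largest degree of $w\Sigma w^\top$ over $w\in\mathcal S$. If $k>0$, average its degree-$2k$ part over the unit sphere, replace $\mathcal S$ by the kernel of the resulting quadratic form in $w$, and repeat.
4. Declare $j\to i$ when the linear system $w\in\mathcal S$, $w_i\equiv1$, $w_j\equiv0$ has no solution.

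**Correctness.** By Lemma 1, line 2 keeps exactly the rows $w=uW$ of degree at most $N$ with $u$ polynomial. If $u_k$ is the degree-$k$ part of $u$, the form in line 3 is the spherical average of $u_k\Omega u_k^\top$. It is positive semidefinite, and its kernel is given by $u_k=0$. The loop therefore ends with $\mathcal S=\mathcal W$, and line 4 is criterion (2). ∎
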